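# How many sites must collaborate? Meta-analysis of efficient estimators of the average treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators of a target average treatment effect, such as the ECO-ATE estimator of Li and Duan, require one joint analysis of the target site and all $k$ source sites. We ask how much of the efficiency gain survives when at most $r$ sources work with the target at a time and the resulting estimates are combined optimally. For exchangeable sources, the worst-case share of the gain is of order $\min(1,r^2/k)$. Explicit weights recover almost all of it once $r\gg\sqrt k$, whatever the covariate shifts. For weakly aligned sources, the worst-case share is of order $r/k$ up to a factor $\log^2(ek/r)$, and it tends to one if and only if $r/k\to1$. This remains true when all sites have the same size and the same distribution. If sources may be large, one unknown shift parameter per source can make all $2^k-1$ proper sub-consortia jointly almost useless.

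## 1 Introduction

Multi-site studies use external data to sharpen inference on a target population. Efficiency theory for this task is well developed. It covers sources that share the target's conditional outcome distribution (Li and Luedtke, 2023), restrictions on outcome means (H. Li, 2024), and weakly aligned sources, whose outcome distributions differ from the target's by parametric density ratios (Li et al., 2025). Li and Duan (2024) gave a federated estimator, ECO-ATE, for weakly aligned sources. Their algorithm informs every site about the shifts at all the others, and they argue that efficiency depends on this exchange.

A joint analysis cannot always be arranged. A simpler course is to run several smaller analyses and combine the answers, as Han et al. (2025) do with one source at a time. Meta-analysis loses no efficiency when independent studies share only the parameter of interest (Lin and Zeng, 2010), and Hu et al. (2022) give the bound for fusing individual data with specified external summaries. Here, however, the analyses overlap and share an infinite-dimensional outcome model. To our knowledge, it has not been asked how large they must be for their combination to match the joint analysis.

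In this work we answer that question. Under exchangeability, the size of the sub-consortia must be large compared with $\sqrt k$, and this is enough. The result extends the approximate inclusion–exclusion theorem of Linial and Nisan (1990), which corresponds to the limit where each source has either no data or unlimited data in each covariate stratum. Our main result is that this square-root law fails under weak alignment. In the worst case, optimally combining all sub-consortia of size at most $r$ improves on a single random one by at most a logarithmic factor.

## 2 Problem Setup

We write $[k]=\{1,\ldots,k\}$ and let $E_s$ denote expectation at site $s$. For self-adjoint operators, $B\preceq B'$ means that $B'-B$ is positive semidefinite. The positive constants $C$ and $c_0$ may change from line to line.

We observe i.i.d. copies of $(Z,S)\sim P^0$. Here $Z=(X,A,Y)$ consists of covariates, a binary treatment and an outcome. The target site is $S=0$ and the sources are $S\in[k]$. Let $\mu(a,x)=E_0[Y\mid a,x]$ and $\tau(x)=\mu(1,x)-\mu(0,x)$, and let $\pi(a\mid x)$ be the target propensity score. The estimand is $\phi=E_0[\tau(X)]$.

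As in Li and Duan (2024), the target distribution and the source distributions of $(X,A)$ are unrestricted, and

$$
p^0(y\mid a,x,s)=\frac{w_s(z;\beta_s^0)}{E_0[w_s(Z;\beta_s^0)\mid a,x]}\,p^0(y\mid a,x,S=0),\qquad s\in[k]. \tag{1}
$$

Each $w_s$ is known and each $\beta_s^0$ is an unknown finite-dimensional vector. Exchangeability is the case $w_s\equiv1$, with no parameter. Put $\nu_s=P^0(S=s)/P^0(S=0)$.

**Condition 1.** The propensity $\pi$ is bounded away from zero, $E_0[Y^2]<\infty$, and the scores for each $\beta_s$ exist and are square integrable. Moreover, $\nu_s\,p^0(z\mid s)\le L\,p^0(z\mid S=0)$ for all $s\in[k]$.

The constant $L\in(0,\infty)$ limits the size of a source relative to the target. Sites of equal size and equal distribution have $L=1$. All variances below are asymptotic variances for a fixed model. Limits in $k$ are taken afterwards.

## 3 Meta-analysis of sub-consortia

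### 3.1 Overview

For $T\subseteq[k]$, let $\hat\phi_T$ be an efficient asymptotically linear estimator based on the target and the sources in $T$. An example is ECO-ATE, with sites weighted by sample size, under its regularity conditions. A meta-analysis of order $r$ is

$$
\sum_{|T|\le r}c_T\hat\phi_T,\qquad\sum_{|T|\le r}c_T=1 .
$$

The weights may be negative and may depend on $P^0$. To first order, this class includes consistently estimated weights and all differentiable combinations that return $\phi$ when every input equals $\phi$.

### 3.2 The gradient of a sub-consortium

Let $\mathcal H$ be the space of functions $h(Z)$ with $E_0[h^2]<\infty$ and $E_0[h\mid A,X]=0$, with inner product $E_0[gh]$. It contains

$$
d=\frac{2A-1}{\pi(A\mid X)}\{Y-\mu(A,X)\}.
$$

Let $J_sh$ be the residual of $h-E_s[h\mid A,X]$ after projection, at site $s$, on the scores for $\beta_s$. Define

$$
B_s=\nu_sJ_s^*J_s,\qquad B_T=\sum_{s\in T}B_s,\qquad h_T=(I+B_T)^{-1}d .
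$$

Condition 1 gives $0\preceq B_s\preceq LI$. For coefficients $a=(a_T)$, put

$$
\mathcal V(a)=\Big\|\sum_Ta_Th_T\Big\|^2+\sum_{s=1}^k\Big\|B_s^{1/2}\sum_{T\ni s}a_Th_T\Big\|^2. \tag{2}
$$

Let $e_T$ be the coefficient vector that puts weight one on $T$.

**Lemma 1.** Suppose $\sum_Tc_T=1$. Scaled by the target sample size, the asymptotic variance of $\sum_Tc_T\hat\phi_T$ is $\operatorname{var}_0\tau(X)+\mathcal V(c)$. Moreover,

$$
\mathcal V(e_T)=\langle d,h_T\rangle,\qquad\mathcal V(c)-\mathcal V(e_{[k]})=\mathcal V(c-e_{[k]}).
$$

Let $V_r$ be the minimum of $\mathcal V(c)$ over meta-analyses of order $r$. Thus $V_0$ corresponds to the target-only estimator and $V_k$ to the efficiency bound. When the gain $\Gamma=V_0-V_k$ is positive, the share recovered at order $r$ is

$$
G_r=\frac{V_0-V_r}{V_0-V_k}.
$$

We write $G^{\rm wa}_L(k,r)$ for the infimum of $G_r$ over models (1) that satisfy Condition 1, and $G^{\rm ex}_L(k,r)$ for the infimum over the exchangeable ones.

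### 3.3 Weights that need no estimation

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. The following weights are those of approximate inclusion–exclusion.

> **Algorithm 1. Meta-analysis with Chebyshev weights**
>
> 1. For each $T$ with $|T|\le r$, the target and the sources in $T$ compute $\hat\phi_T$.
> 2. The target sets $P(i)=\mathsf T_r\big(\frac{k+1-2i}{k-1}\big)\big/\mathsf T_r\big(\frac{k+1}{k-1}\big)$ and reports $\sum_Tc_T\hat\phi_T$, where
> $$c_T=\sum_{i=0}^{|T|}(-1)^{|T|-i}\binom{|T|}{i}P(k-i).$$

## 4 Theoretical guarantees

Throughout, $k\ge2$ and $1\le r\le k$.

**Theorem 1 (Exchangeable sources).** There is an absolute constant $c_0>0$ such that

$$
c_0\min\Big(1,\frac{r^2}{k}\Big)\le G^{\rm ex}_L(k,r)\le4\Big(1+\frac1L\Big)\frac{r^2}{k}.
$$

For every $L$, Algorithm 1 recovers a share of at least $1-8/\cosh^2(2r/\sqrt k)$. For fixed $L$ and $k\to\infty$, we have $G_L^{\rm ex}(k,r)\to1$ if and only if $r^2/k\to\infty$.

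For example, $r\ge2\sqrt k$ guarantees 98% of the gain. Unknown outcome shifts change the order of the answer.

**Theorem 2 (Weakly aligned sources).** There is a constant $C_L$ such that

$$
\frac{r}{r+(1+2L)(k-r)}\le G^{\rm wa}_L(k,r)\le C_L\,\frac rk\log^2\frac{ek}{r}.
$$

A single uniformly chosen sub-consortium of size $r$ meets the lower bound on average.

For each $\rho<1$ there is also $\epsilon(\rho,L)>0$ such that $G_L^{\rm wa}(k,r)\le1-\epsilon(\rho,L)$ whenever $r\le\rho k$. Hence, for fixed $L$, we have $G_L^{\rm wa}(k,r)\to1$ if and only if $r/k\to1$.

Both upper bounds hold within the class of models with a binary outcome, exponential tilts, $\nu_s=L$ for all $s$, and the same distribution of $Z$ at every site.

The guarantees in Theorem 1 do not depend on $L$. The guarantee in Theorem 2 must, even for the simplest shift models.

**Theorem 3 (One parameter per source).** For every $k\ge2$ and $\epsilon>0$, there is a model (1), satisfying Condition 1 for some $L$, in which every $\beta_s$ is a scalar and $G_{k-1}\le\epsilon$.

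To see why the two regimes differ, note that under exchangeability the operators $B_s$ commute. Then $h_T$ is a mixture of products over $s\in T$, and its value at $[k]$ can be extrapolated from small sets. Projecting out site-specific scores destroys commutativity.

We use this freedom to make a fixed linear functional of $h_T$ equal to $1/(|T|-\omega)$, for any non-real $\omega$, with control of its norm. Superposing these poles gives a functional that is exactly constant on small sets and takes another value at $[k]$. Exactness is essential, since unrestricted weights can amplify any discrepancy.

**Remark 1 (The role of dimension).** If $\dim\mathcal H\le r$, then $G_r=1$. To see this, let $\Delta_T=\det(I+B_T)$. The quantities $\Delta_T$, $\Delta_Th_T$ and $\mathbb 1(s\in T)\Delta_Th_T$ are polynomials of degree at most $r$ in the indicator vector of $T$. Such a polynomial is determined on all sets by its values on $|T|\le r$. Its value at $[k]$ is therefore a fixed combination of those values, with coefficients $b_T$, say. The weights $c_T=b_T\Delta_T/\Delta_{[k]}$ then sum to one and satisfy $\mathcal V(c-e_{[k]})=0$. This is a form of determinantal averaging (Dereziński and Mahoney, 2019).

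**Remark 2 (Scope).** These results concern the first-order information in the estimates $\hat\phi_T$. They do not restrict protocols that exchange richer summaries. Algorithm 1 can need many analyses and large weights, and we make no finite-sample claim for it. The shift models used for Theorem 2 have dimension growing rapidly with $k$. We do not determine the order of the worst-case share when both $L$ and that dimension are fixed, or whether the logarithm is needed.

## 5 Illustration

The contrast is already visible with two sources.

Under exchangeability, $B_s$ is multiplication by $\lambda_s=\nu_sp^0(a,x\mid s)/p^0(a,x\mid S=0)$. Consider $\frac23\hat\phi_{\{1\}}+\frac23\hat\phi_{\{2\}}-\frac13\hat\phi_\emptyset$. By (2), its value of $\mathcal V$ is $E_0[d^2(1-2M/3)^2]$. Here, given $Z$, the variable $M$ is a sum of two independent Bernoulli variables with means $\lambda_s/(1+\lambda_s)$. We have

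$$
E[(1-2M/3)^2\mid Z]=\frac19+\frac{8}{9(1+\lambda_1)(1+\lambda_2)}\le\frac19+\frac8{9(1+\lambda_1+\lambda_2)}.
$$

So bilateral analyses always recover at least $8/9$ of the gain.

For weak alignment, let $X,A,Y$ be independent fair coins at all sites, and let $\nu_1=\nu_2=L$. Then $d=(2A-1)(2Y-1)$, $g_1=2Y-1$ and $g_2=(2X-1)(2Y-1)$ are orthonormal. Take $w_s=\exp(\beta_s\xi_s)$ with $\xi_s=\sqrt{1-\kappa}\,d+\sqrt\kappa\,g_s$ and $\beta_s^0=0$. Then $B_sh=L(h-\langle h,\xi_s\rangle\xi_s)$, and (2) gives $V_0=1$ and

$$
V_1=1-\frac{2\kappa}{1+\kappa+1/L},\qquad V_2=\frac{2(1-\kappa)}{(2-\kappa)(1+\kappa L)}+\frac{\kappa}{(2-\kappa)(1+2L)}.
$$

At $\kappa=0.05$ and $L=50$, the joint analysis lowers the variance by 72%. The best combination of bilateral analyses lowers it by 9%.

# Appendix

## A Proof of Lemma 1

The tangent space is generated by the scores for $S$, for $(X,A)$ within each site, and for each $\beta_s$, together with the outcome scores $h-E[h\mid A,X,S]$ for $h\in\mathcal H$. The derivative of $\phi$ along an outcome score is $\langle d,h\rangle$. Consider

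$$
D_T=\frac{\mathbb 1(S=0)\{\tau(X)-\phi+h_T\}+\sum_{s\in T}\mathbb 1(S=s)J_sh_T}{P^0(S=0)}.
$$

This function lies in the tangent space for the sites $\{0\}\cup T$. It is orthogonal to the scores for $S$ and for each $\beta_s$, and it represents the derivative of $\phi$ along the $(X,A)$ scores. Its inner product with an outcome score is $\langle(I+B_T)h_T,h\rangle=\langle d,h\rangle$. It is therefore the canonical gradient for these sites.

Taking the variance of $\sum_Tc_TD_T$ gives the first claim. For $T\subseteq T'$, the bilinear form of (2) at $(e_T,e_{T'})$ equals $\langle(I+B_T)h_T,h_{T'}\rangle=\langle d,h_{T'}\rangle$. The choices $T'=T$ and $T'=[k]$ give the other two claims. ∎

## B Proofs of the guarantees in Theorems 1 and 2

### B.1 Exchangeable sources

Write $\lambda_T=\sum_{s\in T}\lambda_s$ and $\lambda=\lambda_{[k]}$. Then $h_T=d/(1+\lambda_T)$, $\Gamma=E_0[d^2\lambda/(1+\lambda)]$ and $\mathcal V(a)=E_0[d^2v_a]$, where

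$$
v_a=\Big(\sum_T\frac{a_T}{1+\lambda_T}\Big)^2+\sum_s\lambda_s\Big(\sum_{T\ni s}\frac{a_T}{1+\lambda_T}\Big)^2.
$$

We bound $v_a$ at a fixed value of $(\lambda_1,\dots,\lambda_k)$. Put $q(z)=\sum_Ta_T\prod_{s\in T}z_s$ and $z_s=e^{-t\lambda_s}$. Then

$$
\sum_T\frac{a_T}{1+\lambda_T}=\int_0^\infty e^{-t}q(z)\,\mathrm dt,\qquad\sum_{T\ni s}\frac{a_T}{1+\lambda_T}=\int_0^\infty e^{-t}z_s\partial_sq(z)\,\mathrm dt. \tag{3}
$$

Let $\varepsilon(t)$ have independent Bernoulli coordinates with means $z_s$. Bessel's inequality gives

$$
q(z)^2+\sum_sz_s(1-z_s)\{\partial_sq(z)\}^2\le E[q(\varepsilon(t))^2].
$$

Since $\lambda_sz_s\le(1-z_s)/t$, Minkowski's inequality yields

$$
v_a^{1/2}\le\int_0^\infty e^{-t}\max(1,t^{-1/2})\,E[q(\varepsilon(t))^2]^{1/2}\,\mathrm dt. \tag{4}
$$

*Algorithm 1.* Its weights are the multilinear coefficients of $P(k-\sum_sz_s)$ on $\{0,1\}^k$, so they sum to $P(0)=1$. Since $\operatorname{arccosh}\frac{k+1}{k-1}\ge2/\sqrt k$, we have $|P(i)|\le\epsilon:=1/\cosh(2r/\sqrt k)$ for $1\le i\le k$.

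For $a=c-e_{[k]}$, the polynomial $q$ vanishes at $(1,\ldots,1)$ and is bounded by $\epsilon$ on the rest of the cube. Hence

$$
E[q(\varepsilon(t))^2]\le\epsilon^2\min(1,t\lambda)\le\epsilon^2(1+t)\frac\lambda{1+\lambda}.
$$

Also $\max(1,t^{-1/2})\sqrt{1+t}\le t^{1/2}+t^{-1/2}$. Thus (4) gives $\mathcal V(a)\le(9\pi/4)\epsilon^2\Gamma\le8\epsilon^2\Gamma$, and Lemma 1 gives the stated share.

*The bound of order $r^2/k$.* Put $\varphi(i)=\min(1,r^2i/k)$ and

$$
\tilde P(i)=\frac1r\sum_{m=1}^r\sin^2(m\vartheta),\qquad\sin^2\vartheta=\frac ik,\quad0\le\vartheta\le\frac\pi2.
$$

This is a polynomial of degree $r$ in $i$, and we claim that $c_0\varphi\le\tilde P\le\varphi$. The upper bound follows from $|\sin m\vartheta|\le m\sin\vartheta$. If $r\sin\vartheta\ge2$, then $|\sum_m\cos2m\vartheta|\le1/\sin\vartheta$ gives $\tilde P\ge1/4$. Otherwise $\vartheta<\pi/r$, and the terms with $m\le\max(1,r/2)$ give $\tilde P\ge c_0r^2\vartheta^2$.

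Let $a$ be the multilinear coefficients of $\tilde P(k-\sum_sz_s)$. They sum to zero. The function $\Phi(t)=E[\varphi(k-\sum_s\varepsilon_s(t))]$ is nondecreasing. Put $H=\int_0^\infty e^{-t}\Phi(t)\,\mathrm dt$, so that $\Phi(t)\le eH$ for $t\le1$. By (3) and (4),

$$
\sum_T\frac{a_T}{1+\lambda_T}\ge c_0H,\qquad v_a\le(1+2\sqrt e)^2H.
$$

Also $\Phi(t)\ge\varphi(1)(1-e^{-t\lambda})$, so $H\ge\varphi(1)\lambda/(1+\lambda)$. For a small absolute constant $\eta>0$, it follows that

$$
\mathcal V(e_\emptyset-\eta a)\le V_0-\eta c_0E_0[d^2H]\le V_0-\eta c_0\varphi(1)\Gamma.\qquad∎
$$

### B.2 Weakly aligned sources

Expanding around $g=h_T$ shows that, for every $g\in\mathcal H$,

$$
\langle d,h_T\rangle\le\|d-B_Tg\|^2+\langle g,B_Tg\rangle.
$$

Write $B=B_{[k]}$ and $h=h_{[k]}$, so that $\Gamma=\langle d,Bh\rangle=\|Bh\|^2+\langle h,Bh\rangle$. Let $T$ be a uniform set of size $r$. The variance formula for sampling without replacement gives

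$$
E\Big\|\frac krB_Th\Big\|^2\le\|Bh\|^2+\frac{k(k-r)}{r(k-1)}\sum_s\|B_sh\|^2\le\|Bh\|^2+2L\frac{k-r}r\langle h,Bh\rangle.
$$

Taking $g=\eta(k/r)h$, we obtain

$$
E\langle d,h_T\rangle\le V_0-2\eta\Gamma+\eta^2\Gamma\Big\{1+(1+2L)\frac{k-r}r\Big\}.
$$

Minimizing over $\eta$ proves the lower bound in Theorem 2. ∎

## C From matrices to statistical models

A *design* consists of a finite-dimensional real inner product space, a vector $v$, and self-adjoint operators $B_0\succeq I$ and $0\preceq B_s\preceq LI$ for $s\in[k]$. For a design we put $h_T=(B_0+B_T)^{-1}v$.

For $1\le R\le k$ and $f:\{0,\ldots,R\}\to\mathbb C$, let $\|f\|_R$ be the infimum of $|u||v|$ over designs and complex vectors $u$ such that

$$
f(|T|)=\langle u,h_T\rangle\qquad\text{for all }|T|\le R.
$$

The pairing is extended bilinearly. Let $\|f\|_R^{\rm diag}$ be the same infimum over designs whose operators are all diagonal. We write $j$ for the argument of $f$.

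Both quantities satisfy the triangle inequality: rescale each representation so that $|u|=|v|$, and take the direct sum. By Lemma 4 below they are finite. They are therefore seminorms on a finite-dimensional space, and may be moved inside integrals.

We may always reduce to $B_0=I$. With $M=B_0^{-1/2}$, replace $(B_s,u,v)$ by $(MB_sM,Mu,Mv)$. This does not increase $|u||v|$.

**Lemma 2.** For every design with $B_0=I$ and $|v|=1$, there is a model in the class described at the end of Theorem 2 such that

$$
\mathcal V(e_T)=\langle v,h_T\rangle,\qquad\mathcal V(a)\ge\Big|\sum_Ta_Th_T\Big|^2.
$$

If the design is diagonal and each $B_sv\neq0$, there is an exchangeable model satisfying Condition 1 with the same properties.

*Proof.* Let $A$ and $Y$ be independent fair coins, independent of $(X,S)$. Then $d=(2A-1)(2Y-1)$. In the diagonal case, give stratum $x$ target probability $v_x^2$ and set $\lambda_s(x)=(B_s)_{xx}$.

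In general, put $C_s=(1+1/L)B_s(I+B_s)^{-1}$, so that $0\preceq C_s\preceq I$. Adjoin one new copy of the space for each source. Let $\Pi_s$ act on the original space and copy $s$ by the standard dilation

$$
\begin{pmatrix}C_s&\{C_s(I-C_s)\}^{1/2}\\\{C_s(I-C_s)\}^{1/2}&I-C_s\end{pmatrix},
$$

and let it vanish on the other copies. It is an orthogonal projection.

Eliminating copy $s$ from $I+L\sum_{s\in T}\Pi_s$ by a Schur complement leaves, in place of $L\Pi_s$, the term $LC_s\{I+L(I-C_s)\}^{-1}=B_s$. Thus the leading block of $(I+L\sum_{s\in T}\Pi_s)^{-1}$ is $(I+B_T)^{-1}$.

Take $X$ uniform on a large finite set at every site, and take $\nu_s=L$. Embed the enlarged space isometrically in $\mathcal H$ so that $v$ is sent to $d$. Let $\xi_s$ be a basis of the orthogonal complement in $\mathcal H$ of the range of $\Pi_s$. With $w_s=\exp(\beta_s^\top\xi_s)$ and $\beta_s^0=0$, the operator $\nu_sJ_s^*J_s$ is $L\Pi_s$. The claims follow from (2). ∎

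**Lemma 3.**

(i) $G_L^{\rm wa}(k,r)\le2\|j\|_r/k$.

(ii) If $f$ is constant on $\{0,\ldots,r\}$ and $f(k)\ne f(0)$, then $1-G_L^{\rm wa}(k,r)\ge|f(k)-f(0)|^2/\|f\|_k^2$.

Both bounds hold within the class of Lemma 2. With diagonal norms, they hold for $G_L^{\rm ex}$.

*Proof.* (i) Put $\bar L=L/(1+L)$. On $\mathbb R^k$, let $B_s$ be $L$ times the projection on coordinate $s$, and let $u=v=k^{-1/2}(1,\ldots,1)$. This represents $1-\bar Lj/k$ and has gain $\bar L$.

Take its direct sum with a representation of $\bar Lj/k$ on $\{0,\ldots,r\}$, scaled so that both of its vectors have squared length $\eta$. In the sum, $\langle u,h_T\rangle=1$ for all $|T|\le r$. Before normalizing $v$, which does not affect $G_r$, we therefore have

$$
V_0=1+\eta,\qquad V_r\ge\frac1{1+\eta}\ge1-\eta,\qquad\Gamma\ge\bar L.
$$

So $G_r\le2\eta/\bar L$, and $\eta$ can be taken arbitrarily close to $\bar L\|j\|_r/k$.

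(ii) Take a representation with $|v|=1$. Every meta-analysis of order $r$ satisfies $\langle u,\sum_Tc_Th_T-h_{[k]}\rangle=f(0)-f(k)$. Lemmas 1 and 2 give $V_r-V_k\ge|f(0)-f(k)|^2/|u|^2$, and $\Gamma\le1$. In the diagonal case each $B_sv$ is nonzero, since otherwise $f$ would be constant. ∎

**Lemma 4.** $\|f\|_R\le\|f\|_R^{\rm diag}\le e^{CR^2}\max_j|f(j)|$, where $C$ depends only on $L$.

*Proof.* The norms decrease with $L$, so assume $L\le1$. Put $Q(j)=\prod_{i=1}^{R+1}(j+i/L)$. Let $P$ be the polynomial of degree at most $R$ that interpolates $fQ$ at $0,\ldots,R$. Partial fractions give

$$
f(j)=\sum_{i=1}^{R+1}\frac{P(-i/L)}{Q'(-i/L)}\,\frac1{j+i/L}.
$$

Here $|Q'(-i/L)|\ge1$, and Lagrange's formula gives $|P(-i/L)|\le(R+1)(CR)^{2R+1}\max|f|$. The one-dimensional design $B_s=L/i$ shows that $1/(j+i/L)$ has norm at most one. ∎

## D Completion of the proof of Theorem 1

For $x\in[0,1]$, index strata by sets $U\subseteq[k]$. Set $v_U^2=x^{|U|}(1-x)^{k-|U|}$, $(B_s)_{UU}=L\mathbb 1(s\in U)$ and $u=v$. This diagonal design represents

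$$
F_j(x)=\int_0^\infty e^{-t}\{1-x(1-e^{-tL})\}^j\,\mathrm dt=\sum_{n=0}^j\binom jnb_n(-x)^n,
$$

where $0\le b_n\le1$ and $b_1=\bar L$. Thus $j\mapsto F_j(x)$ has diagonal norm at most one.

Markov's inequality states that $|P'(0)|\le(2m^2/x_0)\max_{[0,x_0]}|P|$ for polynomials of degree at most $m$. By the Hahn–Banach theorem there is a signed measure $\Lambda$ on $[0,x_0]$ such that

$$
\|\Lambda\|_{\rm TV}\le2m^2/x_0,\qquad\int P\,\mathrm d\Lambda=P'(0)\quad\text{if }\deg P\le m. \tag{5}
$$

With $m=r$ and $x_0=1$, we get $\int F_j\,\mathrm d\Lambda=-\bar Lj$ for $j\le r$. Hence

$$
\|j\|_r^{\rm diag}\le2r^2/\bar L. \tag{6}
$$

Lemma 3(i) now gives the upper bound in Theorem 1.

It remains to show that $r^2/k\to\infty$ is necessary. Draw a standard exponential variable $t$. Given $t$, let $W_j$ be a sum of $j$ independent steps, equal to $\pm1$ with probability $(1-e^{-tL})/4$ each and to $0$ otherwise. Its characteristic function is $F_j(\sin^2(\vartheta/2))$.

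Let $\mathcal K$ be the de la Vallée Poussin kernel, with Fourier coefficients

$$
\hat{\mathcal K}(m)=2\{1-|m|/(2r)\}_+-(1-|m|/r)_+.
$$

As a combination of two Fejér kernels, it has normalized $L^1$ norm at most $3$. Integrating the characteristic function against $\mathcal K$ shows that $f(j)=E[\hat{\mathcal K}(W_j)]$ has diagonal norm at most $3$.

We have $f(j)=1$ for $j\le r$, and $1-f(k)\ge\Pr(|W_k|\ge2r)$. Lemma 3(ii) gives

$$
1-G^{\rm ex}_L(k,r)\ge\Pr(|W_k|\ge2r)^2/9.
$$

By the central limit theorem given $t$, the right side stays away from zero along any sequence with $k\to\infty$ and $r=O(\sqrt k)$. ∎

## E Completion of the proof of Theorem 2

### E.1 Representing a complex pole

The construction uses a birth–death process on sets of sources, on the same state space as the learning graphs of Belovs (2012). Each source has bounded strength, but a set of $n$ sources can lose a member in $n$ ways. The total death rate therefore grows with $n$, which allows a pole close to the positive real axis.

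**Lemma 5.** Let $|\omega|\le3R$ and $\delta=|\operatorname{Im}\omega|/(3R)>0$. Then, with $C$ depending only on $L$,

$$
\Big\|\frac R{j-\omega}\Big\|_R\le\exp\{C\delta^{-8}\log(ek/R)\}.
$$

*Proof.* By conjugation, assume $\operatorname{Im}\omega>0$. Let $C_1$ be a large constant. If $R<C_1\delta^{-4}$, Lemma 4 gives the result. We therefore assume $R\ge C_1\delta^{-4}$.

*Step 1: the rates.* Put $\gamma=L/2$, $\epsilon=\delta/8$ and $\theta_n=\arg(\omega-n)$. The angles $\theta_n$ increase with $n$ and lie in $[\delta,\pi)$.

Start from $\zeta_0=-1$, and write $\psi_n=\arg\zeta_n-\theta_n$ with $\arg\zeta_n\in(0,\pi]$. As long as $\psi_n>0$, define

$$
\varrho_n=\epsilon e^{i\psi_n},\qquad\alpha_n=\frac{|\zeta_n|}{\epsilon|\omega-n|},\qquad\zeta_{n+1}=\frac{(n+1)\gamma\varrho_n}{1-\varrho_n}-1.
$$

Then $(\omega-n)\alpha_n\varrho_n=\zeta_n$ and $\operatorname{Im}\zeta_{n+1}>0$. Let $N\ge1$ be the first index with $\psi_N\le0$.

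If $n+1\ge2/(\gamma\epsilon^2)$, we can write

$$
\zeta_{n+1}=(n+1)\gamma\varrho_n\frac{1-\varrho'_n}{1-\varrho_n},\qquad|\varrho_n'|\le\epsilon.
$$

Hence $\arg\zeta_{n+1}\le\psi_n+4\epsilon$, and so $\psi_{n+1}\le\psi_n-\delta/2$. It follows that $N\le C\delta^{-2}$.

Since $0<\arg\zeta_N\le\theta_N$, we have

$$
\zeta_N=\kappa+(\omega-N)\alpha_N,\qquad\kappa\ge0,\quad\alpha_N=\operatorname{Im}\zeta_N/\operatorname{Im}\omega>0.
$$

For $n\le N$ we have $|\zeta_n|\le1+n\gamma$ and $|\omega-n|\ge3R\delta$. Thus $\alpha_n\le\bar\alpha:=C/(\delta^4R)$. Choosing $C_1$ large ensures $\bar\alpha\le L/2$ and $N\le k$.

Set $x_0=1$, $x_{n+1}=(1-\varrho_n)x_n$ for $n<N$, and $x_{-1}=x_{N+1}=0$. Dividing by $x_n$ and substituting the definitions verifies that, for $0\le n\le N$,

$$
\{1+\kappa\mathbb 1(n=N)\}x_n+(\omega-n)\alpha_n(x_n-x_{n+1})+n\gamma(x_n-x_{n-1})=0. \tag{7}
$$

*Step 2: the design.* Consider functions of the sets $U\subseteq[k]$ with $|U|\le N$. In the inner product, give a set of size $n$ the weight $\varpi_n=\prod_{i<n}(\alpha_i/\gamma)$. Let $B_0$ be multiplication by $1+\kappa\mathbb 1(|U|=N)$.

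For $s\notin U$ and $|U|=n<N$, let $B_s$ act on the coordinates $(U,U\cup\{s\})$ by

$$
\begin{pmatrix}\alpha_n&-\alpha_n\\-\gamma&\gamma\end{pmatrix}.
$$

For $s\notin U$ and $|U|=N$, let it multiply coordinate $U$ by $\alpha_N$. These blocks partition the coordinates. Each $2\times2$ block is self-adjoint because $\varpi_n\alpha_n=\varpi_{n+1}\gamma$, and its eigenvalues are $0$ and $\alpha_n+\gamma\le L$. Hence $0\preceq B_s\preceq LI$.

Let $v$ be the indicator of the empty set. For $|U|=n$, put $x(U)=x_n$ and $u(U)=\alpha_n(x_n-x_{n+1})$.

*Step 3: the identity.* Fix $T$ of size $j$. The operator $B_0+B_T$ preserves functions supported on subsets of $T$, so $h_T$ is such a function. A subset of $T$ of size $n$ contains $n$ elements of $T$ and omits $j-n$. Thus (7) gives $(B_0+B_T)x=(j-\omega)u$ on subsets of $T$. Consequently,

$$
1=\langle x,v\rangle=\langle(B_0+B_T)x,h_T\rangle=(j-\omega)\langle u,h_T\rangle.
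$$

Finally, $|v|=1$ and

$$
R^2|u|^2\le(R\bar\alpha)^2\sum_{n=0}^N4^{n+1}(k\bar\alpha/\gamma)^n\le\Big(\frac{Ck}{\delta^4R}\Big)^{N+2}.
$$

Since $N\le C\delta^{-2}$, the lemma follows. ∎

### E.2 From poles to functions that are exactly flat

We superpose the poles using the almost analytic extension of Dyn'kin (1993). The use of Gevrey rather than analytic functions was suggested by the regularity estimates of Duerinckx and Gloria (2022) for random media.

**Lemma 6.** Let $1<x_*\le2$. There is a function $\chi$, equal to one on $[0,1]$ and to zero on $[x_*,\infty)$, with the following property. If $R/2\le r_*\le R$ and $Q$ is a polynomial bounded by one on $\{|\omega|\le3r_*\}$, then

$$
\|Q(j)\chi(j/r_*)\|_R\le\exp\{C_*\log^2(ek/R)\},
$$

where $C_*$ depends only on $L$ and $x_*$.

*Proof.* Choose a Gevrey cutoff $\chi$ that equals one on $[-1,1]$, is supported in $[-x_*,x_*]$, and satisfies $|\chi^{(n)}|\le C^{n+1}n!\,(n+1)^{n/16}$ (Hörmander, 1990, Sections 1.3–1.4).

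Let $b$ be a smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. For a large constant $K$, put $b_n(y)=b(K(n+1)^{1/16}y)$. Extend $\chi$ to $\mathbb C$ by

$$
\chi(x+iy)=\sum_{n\ge0}\chi^{(n)}(x)\frac{(iy)^n}{n!}b_n(y).
$$

On the support of $b_n$ we have $|y|\le2K^{-1}(n+1)^{-1/16}$. The $n$th term and its first derivatives are therefore $O(2^{-n})$. So the extension is $C^1$ and is supported in $|z|\le3$. Moreover,

$$
2\bar\partial\chi=\sum_{n\ge0}\frac{(iy)^n}{n!}\big\{\chi^{(n+1)}(b_n-b_{n+1})+i\chi^{(n)}b_n'\big\}.
$$

The $n$th term here is also $O(2^{-n})$, and it vanishes unless $n+2\ge(K|y|)^{-16}$. Hence $|\bar\partial\chi|\le C\exp(-c_0|y|^{-16})$.

The Cauchy–Pompeiu formula gives

$$
Q(j)\chi(j/r_*)=\frac1\pi\iint Q(r_*z)\,\bar\partial\chi(z)\,\frac{r_*}{j-r_*z}\,\mathrm dx\,\mathrm dy.
$$

Apply Lemma 5 with $\omega=r_*z$, for which $\delta\ge|y|/6$. The norm of the integral is at most

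$$
C\sup_{y\neq0}\exp\{C|y|^{-8}\log(ek/R)-c_0|y|^{-16}\}\le\exp\{C_*\log^2(ek/R)\}.\qquad∎
$$

### E.3 The two upper bounds

*The case $r\le\rho k$.* We may assume $\rho\ge1/2$. Apply Lemma 6 with $R=k$, $r_*=\rho k$, $x_*=1/\rho$ and $Q=1$. The function $f(j)=\chi(j/r_*)$ equals one for $j\le r$, vanishes at $k$, and has $\|f\|_k\le e^{C_*}$. Lemma 3(ii) gives $1-G_L^{\rm wa}(k,r)\ge e^{-2C_*}$.

*The bound of order $r/k$.* Take $x_*=2$ and put $m=\lceil C_*\log^2(ek/r)\rceil$. By Lemma 3(i), it suffices to show that $\|j\|_r\le Cmr$. If $m\ge r$, this follows from (6).

Otherwise, take $\Lambda$ from (5) with $x_0=m/(4e^2r)$, so that $\|\Lambda\|_{\rm TV}\le8e^2mr$. With $F_j$ and its coefficients $b_n$ as in Appendix D, we have for $j\le r$

$$
\bar Lj=-\int F_j\,\mathrm d\Lambda+Q(j),\qquad Q(\omega)=\sum_{n=m+1}^r\binom\omega nb_n\int(-x)^n\,\mathrm d\Lambda(x).
$$

For $|\omega|\le3r$ and $n>m$,

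$$
\Big|\binom\omega n\Big|x_0^n\le\{e(1+3r/n)x_0\}^n\le e^{-n}.
$$

Thus $|Q|\le e^{-m}\|\Lambda\|_{\rm TV}$ on that disc. Lemma 6 with $R=r_*=r$, together with the choice of $m$, gives $\|Q\|_r\le\|\Lambda\|_{\rm TV}$. Therefore $\bar L\|j\|_r\le2\|\Lambda\|_{\rm TV}\le16e^2mr$. ∎

## F Proof of Theorem 3

As in Lemma 2, let $A$ and $Y$ be fair coins. We specify source $s$ through $\lambda_s(x)=\nu_sp^0(x\mid s)/p^0(x\mid S=0)$ and the weight $w_s=\exp\{\beta_sg_s(X)d\}$, with $\beta_s^0=0$. Functions of the form $g(X)d$ are preserved by $B_s$, and

$$
\langle gd,B_s(gd)\rangle=\min_{b\in\mathbb R}E_0[\lambda_s(g-bg_s)^2].
$$

Fix $\kappa\in(0,1)$. We use two groups of strata, on which the operators act separately.

*Auxiliary strata.* These are indexed by $U\subseteq[k]$, and each has target probability $\kappa2^{-k}$. On them, set $g_s=0$ and $\lambda_s(U)=\lambda_*\mathbb 1(s\in U)$, where $\lambda_*=\min(1,L)$. Then $h_T/d=1/(1+\lambda_*|T\cap U|)$.

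These $2^k$ functions of $U$ are linearly independent. Indeed, in a vanishing linear combination, choose a maximal $T$ with nonzero coefficient and apply $\sum_{U\subseteq T}(-1)^{|U|}$. Every other term vanishes. The term for $T$ gives its coefficient times

$$
\int_0^\infty e^{-t}(1-e^{-t\lambda_*})^{|T|}\,\mathrm dt>0,
$$

which is a contradiction. Thus $\mathcal V$ is positive definite. Since optimal weights satisfy $\mathcal V(c)\le V_0=1$, for $L\geq1$ they are bounded by a constant depending only on $k$ and $\kappa$.

*Path strata.* These are labelled $0,\ldots,k$ and have total target probability $1-\kappa$. The two ends are equally likely, and each interior stratum has probability $\eta$. On the path, let $\lambda_s=L$ at $s-1$ and $s$, and let $\lambda_s=g_s=0$ elsewhere. Let $g_s$ take the values $(1,1)$ on this pair when $s<k$, and $(1,-1)$ when $s=k$.

As $L\to\infty$, the path component of $h_T$ converges to the projection of $d$ on $\bigcap_{s\in T}\ker B_s$. If $T\ne[k]$, the path is broken. The intersection then contains a function $gd$ with $g=1$ at both ends and $|g|=1$ in between. If $T=[k]$, it is spanned by the function $gd$ with $g=(1,\ldots,1,-1)$.

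Now let $\eta\to0$. In the norm of $\mathcal H$, the path component of $h_T-d$ tends to zero for every $T\ne[k]$, and so does the path component of $h_{[k]}$. The optimal weights are bounded and sum to one. Hence $V_{k-1}\ge1-\kappa-o(1)$, while $V_k\le\kappa+o(1)$. Thus

$$
G_{k-1}\le\frac\kappa{1-\kappa}+o(1),
$$

and $\kappa$ is arbitrary. ∎

**Remark 3 (Strict overlap).** In the examples for Theorems 1 and 3, some sources omit some strata. This is inessential. Adding auxiliary strata of total probability $\kappa$ changes $V_0$ and $V_k$ by $O(\kappa)$, and leaves $V_r$ at least $1-\kappa$ times its former value. It also makes $\mathcal V$ positive definite, so that $V_r$ is continuous in the $\lambda_s$. Each zero can then be replaced by a small positive number. All three theorems therefore also hold under the overlap condition of Li and Duan (2024).
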